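# A Polynomial Lower Bound for Random-Order Stochastic Virtual Circuit Routing with Correlated Loads and a Small Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic virtual circuit routing, requests arrive in uniformly random order and put random loads in $[0,1]$ on the edges of their paths. Each path must be chosen without seeing the loads. Thắng (ISAAC 2019) gave a competitive ratio of $O(\log n/\log\log n)$ for the expected congestion. His result assumes that the optimum is at least 1, and makes no independence assumption.

We show that the assumption on the optimum cannot be dropped when the loads of different requests may be correlated. Every randomized non-adaptive algorithm, whatever its running time, then has ratio $\Omega(m^{1/37})$ on networks with $m$ edges. For every fixed $p\in(1,\infty]$, the best ratio for the expected $\ell_p$-norm with $k$ requests is $\Theta(k^{1-1/p})$, already on networks of size polynomial in $k$. If, in addition, each request may be restricted to a given set of edges, we determine the best expected congestion that can be guaranteed when the optimum is at most $\varepsilon$. It is $\Theta(\log m/\log(1+\varepsilon^{-1}\log m))$ for all $m^{-1/40}\le\varepsilon\le1$.

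**2012 ACM Subject Classification** Theory of Computation → Online Algorithms

**Keywords and phrases** Congestion Minimization, Random Order, Correlated Loads, Lower Bounds

## 1 Introduction

The loads in a network often have common causes. One fault or one source of interference may affect many links and many connections at once. When such events are rare, a good routing exposes all connections to the same few risks, so that most of the time none of them is affected. We ask whether such a routing can be found online.

**Stochastic Virtual Circuit Routing Problem (SVCR).** A network has $n$ vertices and $m$ edges. Each of $k$ requests has an origin $o_i$, a destination $d_i\ne o_i$, and a random load $X_{i,e}\in[0,1]$ for every edge $e$. The requests arrive in a uniformly random order, independent of the loads. On arrival, a request must irrevocably be given a simple $o_i$–$d_i$ path $P_i$. Algorithms are *non-adaptive*: they know the joint distribution of the loads of the requests seen so far, but never observe a realization. The objective is the expected congestion $\mathbb E[\max_e\sum_{i:e\in P_i}X_{i,e}]$, or more generally the expected $\ell_p$-norm of the edge loads. We write $OPT$ for the value of the best fixed routing of all $k$ requests.

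Thắng [16] introduced this random-order problem and analyzed a greedy algorithm with a restart. His bound for the $\ell_p$-norm is a multiple of $OPT$ plus an additive term. For congestion the additive term is $O(\log n/\log\log n)$, so the competitive ratio is $O(\log n/\log\log n)$ provided that $OPT\ge1$.

The condition $OPT\ge1$ looks like a normalization, and for deterministic loads it is one: we can guess the optimum, discard larger loads and rescale. For independent requests, Eberle et al. [6] obtain the ratio $O(\log m)$ without it, even in adversarial order. However, the model in [16] does not assume independence. This leaves open whether the additive term is an artifact of the analysis or a real cost of correlation.

### 1.1 Our Contribution and Approach

We show that it is a real cost. Our lower bounds hold against randomized algorithms and use no complexity assumption. They do use correlation between different requests, and they say nothing about independent requests.

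- **The ratio is polynomial (Theorem 6).** For every fixed $p\in(1,\infty]$ and all large $k$, every algorithm has ratio at least $k^{1-1/p}/40$ for the $\ell_p$-norm, on a network of size polynomial in $k$. Routing each request as if it were alone achieves $k^{1-1/p}$, so the dependence on $k$ is optimal. For congestion the lower bound is $\Omega(m^{1/37})$, and likewise $\Omega(n^{1/37})$.

- **The additive term persists as the optimum vanishes (Theorem 7 and Corollary 9).** For $m^{-1/40}\le\varepsilon\le1$, every algorithm has expected congestion at least $3/4$ on some instance with $OPT\le\varepsilon$. This is tight up to a constant factor when $\varepsilon=m^{-\gamma}$ with $0<\gamma\le1/40$ fixed. In the extension with *edge restrictions*, each request may use only a given set of edges. There we obtain the tight bound
$$\Theta\left(\frac{\log m}{\log(1+\varepsilon^{-1}\log m)}\right)$$
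throughout this range of $\varepsilon$. In that extension, therefore, the additive term $\log m/\log\log m$ cannot be improved even if a polylogarithmic multiplicative factor is allowed.

The instances of Theorem 6 have a very restricted form. The network can be undirected or directed acyclic, and all requests have the same destination. The loads depend only on the edge, $X_{i,e}=Z_e\in\{0,1\}$, and the joint distribution of $(Z_e)_e$ is known from the start. A request thus reveals nothing but its origin. In contrast, if the loads depend only on the request, $X_{i,e}=X_i$, we show that the ratio $O(\log m/\log\log m)$ is attainable under arbitrary correlations, with no condition on $OPT$.

In our construction, edges carry labels that represent risks, and a routing is cheap when it uses few distinct labels. We hide a polynomial, and each request reveals one block of its coefficients. For every pair of field elements $x,y$, the path of a request must spell out, one coefficient at a time, a polynomial containing the revealed block. Along the way it collects labels recording the partial sums at $x$ and at $y$. The optimum always spells the hidden polynomial, so all its requests use the same labels.

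An online algorithm may spell different polynomials for different pairs, and may try to splice in labels that it has already used. The main step, Lemma 4, shows that this does not help. At each level, only a few polynomials agree often with the frequently used labels. To leave this short list, a path must find a polynomial that rarely agrees with those labels, and yet agrees at both $x$ and $y$. The list has size proportional to $1/\delta$, where $\delta$ is the agreement threshold, while each way of leaving it works for only a $\delta^2$ fraction of the pairs. So most pairs stay on the list. A new random block is unlikely to occur on the list, and hence every request forces the list to grow.

### 1.2 Further Related Works

For deterministic loads, randomized rounding gives an offline $O(\log n/\log\log n)$-approximation [15], which is best possible in directed graphs under a complexity assumption [4]. The optimal online ratio in adversarial order is $\Theta(\log n)$ [1], and for load balancing in the $\ell_p$-norm it is $\Theta(p)$ [2]. Offline load balancing with independent random jobs admits constant-factor approximations [13, 7].

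In random order, restarting a greedy algorithm goes back to Gupta and Molinaro [8] and Molinaro [14]. Im et al. [11] used it to obtain the ratio $O(\log m/\log\log m)$ on $m$ unrelated machines, and proved a lower bound of $\Omega(\sqrt{\log m})$. For deterministic jobs of size at most 1, Ayvazo and Cohen [3] determine the best expected makespan as a function of $OPT\ge1$; it is $\Theta(OPT+\sqrt{OPT\log m})$. We study the corresponding question for stochastic routing when $OPT\le1$. We know of no earlier super-logarithmic lower bound on the competitive ratio of random-order SVCR that is free of complexity assumptions.

The closest work in technique is that of Hoppenworth, Long, Mahabadi and Tarnawski [10]. They prove lower bounds for online directed Steiner network and for online covering with submodular costs, starting from an algebraic label-cover instance with line and point labels. In a line–point test, one label names an entire univariate polynomial, so the size is exponential in the degree. Our paths read a polynomial one coefficient at a time, which keeps the size polynomial. Offline path problems with label costs are studied in [9]. Carrying a short fingerprint in place of a long string is classical [12], and decoding to a short list of polynomials is standard in low-error PCPs [5].

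## 2 Preliminaries

For $p\in(1,\infty]$, let $p'$ be its conjugate, so that $1/p+1/p'=1$. When $p=\infty$, we read $N^{1/p}$ as 1 for $N>0$ and as 0 for $N=0$. We write $\boldsymbol\ell(i,P)$ for the random load vector of request $i$ on path $P$, and $\mathbb F$ for the field with $q$ elements, where $q$ is prime.

The lower bounds need only the following standard Johnson-type bound (compare [5, Claim 2.3]).

▶ **Lemma 1.** *Let $B\subseteq\mathbb F^2$, $\delta>0$ and $L\ge1$ satisfy $2L|B|\le\delta^2q^2$. At most $2|B|/(\delta q)$ polynomials $f$ of degree less than $L$ have $(x,f(x))\in B$ for at least $\delta q$ values of $x$.*

**Proof.** Otherwise, take $j=\lfloor2|B|/(\delta q)\rfloor+1$ such polynomials. The hypothesis gives $(j-1)L\le\delta q$. The graphs of two distinct polynomials share fewer than $L$ points. By inclusion–exclusion,
$$|B|\ \ge\ j\delta q-\binom j2L\ \ge\ \frac{j\delta q}{2}\ >\ |B|,$$
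a contradiction. ◀

The upper bounds use the softmax function. For $\eta,S>0$ and $\boldsymbol u\in\mathbb R_+^m$, let
$$\psi_S(\boldsymbol u)=\frac S\eta\ln\sum_{e}\exp(\eta u_e/S).$$
Its gradient is a probability vector. Moreover, $\psi_S(\boldsymbol u)\ge\|\boldsymbol u\|_\infty$ and $\psi_S(\boldsymbol0)=S\ln m/\eta$.

▶ **Lemma 2.** *For $\boldsymbol v\in[0,S]^m$ and $S'\ge S$,*
$$\psi_S(\boldsymbol u+\boldsymbol v)-\psi_S(\boldsymbol u)\le\frac{e^\eta-1}{\eta}\langle\nabla\psi_S(\boldsymbol u),\boldsymbol v\rangle,\tag{1}$$
$$\psi_{S'}(\boldsymbol u)-\psi_S(\boldsymbol u)\le(S'-S)\frac{\ln m}{\eta}.\tag{2}$$

**Proof.** Let $\boldsymbol g=\nabla\psi_S(\boldsymbol u)$. The left side of (1) equals $\frac S\eta\ln\sum_eg_e\exp(\eta v_e/S)$. Now use $e^{\eta s}\le1+(e^\eta-1)s$ for $s\in[0,1]$, and then $\ln(1+s)\le s$. For (2), note that $\partial\psi_S(\boldsymbol u)/\partial S=\frac1\eta\sum_eg_e\ln(1/g_e)\le\ln m/\eta$. ◀

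## 3 A Polynomial Lower Bound in Random-Order Setting

Fix $p\in(1,\infty]$, and let $k$ be sufficiently large in terms of $p$. Set
$$b=\lceil5p'\log_2k\rceil,\qquad L=kb,\qquad T=(kL)^{p'}.$$
Choose a prime $q$ with $50T^4/k\le q\le100T^4/k$. We will use
$$2^b\ge10T^2,\qquad q\ge50LT^3,\qquad q\ge50T^4/L.\tag{3}$$
The first inequality holds for large $k$ because $2^b\ge k^{5p'}$ and $T^2=k^{4p'}b^{2p'}$. The other two follow from $T\ge kL$ and $L\ge k$.

Partition $\{0,\dots,L-1\}$ into $k$ blocks $I_1,\dots,I_k$ of size $b$.

**Labels.** A *label* is a triple $\lambda=(i,x,u)$, where $0\le i\le L$ is its *level* and $x,u\in\mathbb F$. Its *weight* is
$$w_\lambda=\begin{cases}1/(Lq)&\text{if }i<L,\\ 1/q&\text{if }i=L.\end{cases}$$
The total weight of all labels is $2q$.

**Network.** For $1\le t\le k$, $\alpha\in\{0,1\}^{I_t}$ and $x,y\in\mathbb F$, define a *gadget* as follows.

- Its *states* are the *entry* $(0,0,0)$ and all triples $(i,u,v)$ with $1\le i\le L$ and $u,v\in\mathbb F$. We call $i$ the level of the state.
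- Consider a state $(i,u,v)$ with $i<L$ and a bit $c$, where we require $c=\alpha_i$ if $i\in I_t$. Put $u'=u+cx^i$ and $v'=v+cy^i$, with $0^0=1$. We join $(i,u,v)$ to $(i+1,u',v')$ by a *transition with bit $c$*. This is a new path of four edges, labeled
$$(i,x,u),\quad(i,y,v),\quad(i+1,x,u'),\quad(i+1,y,v').$$
- Every state of level $L$ is joined by an unlabeled edge to one further vertex, the *exit*.

The *branch* $(t,\alpha)$ consists of the $q^2$ gadgets for all pairs $(x,y)$, connected in series by identifying each exit with the next entry. Its first entry is called $o_{t,\alpha}$. The network $G$ is obtained from the $k2^b$ disjoint branches by identifying their last exits into one vertex $d$. The same label appears on many edges and in many branches.

A gadget has at most $9Lq^2$ edges. For large $k$, the number of edges of $G$ is therefore at most
$$9k2^bLq^4=O\big(k^{37p'-2}\,b^{16p'+1}\big)\le k^{37p'}.\tag{4}$$
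We treat $G$ as undirected; it is simple and connected. All results also hold when every edge is oriented forward. Orientation only removes options from the algorithm, and the offline routing below only moves forward.

**Requests.** A *secret* is a string $a=(a_0,\dots,a_{L-1})\in\{0,1\}^L$. It defines $k$ requests. Request $t$ has destination $d$ and origin $o_{t,\alpha}$, where $\alpha$ is the restriction of $a$ to $I_t$. A simple path for this request stays in its branch and crosses each gadget once, from entry to exit. In particular, the paths of different requests are edge-disjoint.

Consider a routing of some of these requests. Let $N_\lambda$ be the number of edges with label $\lambda$ that it uses, and define its *label cost*
$$\Phi=\sum_\lambda w_\lambda N_\lambda^{1/p}.$$
We first bound the label cost, and afterwards choose random loads that turn it into the SVCR objective.

### Analysis

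▶ **Lemma 3.** *For every secret, the $k$ requests have a routing with $\Phi\le2(4kq)^{1/p}$.*

**Proof.** In every gadget, leave level $i$ by the transition with bit $a_i$. This is allowed in the branch of each request. Let $f_i(z)=\sum_{j<i}a_jz^j$. The only labels used are $(i,x,f_i(x))$ for $0\le i\le L$ and $x\in\mathbb F$, and their total weight is 2.

A field element is the first coordinate of $q$ pairs and the second coordinate of $q$ pairs. Each visited state lies on at most two traversed transitions. Hence each request uses each label at most $4q$ times. ◀

We now associate polynomials with an arbitrary path through a gadget $(x,y)$ of a branch $(t,\alpha)$. Start with $f=0$. Whenever the path crosses a transition with bit $c$ between levels $i$ and $i+1$, add $cz^i$ to $f$ if it moves forward, and subtract $cz^i$ if it moves backward. Record the level and the polynomial at every visited state. The resulting sequence of pairs $(i,f)$ is the *trace*, and its last polynomial is the *output* of the gadget. All these polynomials have degree less than $L$. The trace has three properties.

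- **(P1)** It starts at $(0,0)$ and ends at level $L$. A pair $(i,f)$ can only be followed by one of its at most four *neighbors* $(i+1,f+cz^i)$ and $(i-1,f-cz^{i-1})$, where $c\in\{0,1\}$. The neighbors do not depend on the gadget.
- **(P2)** If $(i,f)$ is in the trace, then the path uses the labels $(i,x,f(x))$ and $(i,y,f(y))$ in this gadget. Indeed, the corresponding state is $(i,f(x),f(y))$, and it is an endpoint of a traversed transition.
- **(P3)** For $i\in I_t$, the coefficient of $z^i$ in the output is $\alpha_i$. Indeed, all transitions between levels $i$ and $i+1$ have bit $\alpha_i$, and the path makes one more forward crossing than backward crossings.

Let
$$R=\frac{kq^{1/p}}4,\qquad\tau=\frac qT,\qquad\delta=\frac1{10T}.$$
With respect to a given routing, a label is *popular* if $N_\lambda\ge\tau$. A pair $(i,f)$ with $\deg f<L$ is *heavy* if $(i,x,f(x))$ is popular for at least $\delta q$ values of $x$, and *light* otherwise. Let $H$ be the set of polynomials $f$ for which $(L,f)$ is heavy. As more requests are routed, both $\Phi$ and $H$ can only grow.

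▶ **Lemma 4.** *Suppose that a routing of some of the requests has $\Phi<R$. Then $|H|\le5T^2/L$. Moreover, for every routed request, at least $q^2/2$ of its gadgets have their output in $H$.*

**Proof.** Every weight is at least $1/(Lq)$, so $\sum_\lambda N_\lambda^{1/p}\le LqR$. Recall that $T^{1/p'}=kL$, and hence $T^{1/p}=T/(kL)$.

*Few pairs are heavy.* The number of popular labels is at most
$$\frac{LqR}{\tau^{1/p}}=\frac{Lqk\,T^{1/p}}4=\frac{qT}4.$$
Labels of level $L$ have weight $1/q$, so at most $qT/(4L)$ of them are popular.

Apply Lemma 1 to the popular labels of each level. Its hypothesis holds because (3) gives $2L\cdot qT/4\le q^2/(100T^2)=\delta^2q^2$. Summing over the levels, the number of heavy pairs is at most
$$\frac2{\delta q}\cdot\frac{qT}4=5T^2.$$
For level $L$ alone we obtain $|H|\le5T^2/L$.

*Unpopular labels are rarely used.* We have
$$\sum_{\lambda:\,N_\lambda<\tau}N_\lambda\ \le\ \tau^{1/p'}\sum_\lambda N_\lambda^{1/p}\ \le\ \frac{q^{1/p'}}{kL}\cdot LqR\ =\ \frac{q^2}4.$$
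Fix a routed request, and call one of its gadgets *clean* if the path uses only popular labels there. At most $q^2/4$ of its gadgets are not clean.

*Few clean gadgets reach a light pair.* Suppose that the trace in a clean gadget $(x,y)$ contains a light pair, and let $(i,f)$ be the first one. By (P1), this pair is $(0,0)$ or a neighbor of a heavy pair. It therefore belongs to a set of at most $1+20T^2$ candidates, and this set does not depend on $(x,y)$.

Fix a light candidate $(i,f)$. By (P2) and cleanness, it can occur in the trace only if both $x$ and $y$ belong to
$$\{z\in\mathbb F:\ (i,z,f(z))\text{ is popular}\}.$$
This set has fewer than $\delta q$ elements. The number of clean gadgets whose trace contains a light pair is thus at most
$$(1+20T^2)\,\delta^2q^2=\frac{1+20T^2}{100T^2}\,q^2<\frac{q^2}4.$$

In the remaining gadgets, of which there are at least $q^2/2$, the whole trace is heavy. In particular, the output is in $H$. ◀

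▶ **Lemma 5.** *Let the secret be uniformly random, and let the indices $1,\dots,k$ arrive in any order independent of it. With probability at least $9/10$, the routing produced by any online algorithm has $\Phi\ge R$.*

**Proof.** Condition on the order and on the coins of the algorithm. Rename the blocks so that request $t$ arrives at step $t$. Let $\Phi_t$ and $H_t$ denote $\Phi$ and $H$ after step $t$, with $\Phi_0=0$ and $H_0=\emptyset$.

Call request $t$ *foreseen* if $\Phi_{t-1}<R$ and some polynomial in $H_{t-1}$ has coefficient $a_i$ at $z^i$ for every $i\in I_t$. Both $\Phi_{t-1}$ and $H_{t-1}$ are determined by the earlier blocks, and these are independent of block $t$. By Lemma 4 and (3), the probability that some request is foreseen is at most
$$k\cdot\frac{5T^2}{L}\cdot2^{-b}\le\frac1{2b}\le\frac1{10}.$$

Suppose, for a contradiction, that no request is foreseen and that $\Phi_k<R$. Then Lemma 4 applies after every step. At least $q^2/2$ gadgets of request $t$ have their output in $H_t$. By (P3), and because the request is not foreseen, these outputs lie in $H_t\setminus H_{t-1}$.

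Call $x\in\mathbb F$ *separating* if the polynomials of $H_k$ take pairwise distinct values at $x$. By (3), the number of elements that are not separating is at most
$$\binom{|H_k|}2L\le\frac{25T^4}{2L}\le\frac q4.$$
Hence each request $t$ has at least $q^2/4$ gadgets $(x,y)$ in which $x$ is separating and the output $f$ lies in $H_t\setminus H_{t-1}$. Charge each such gadget to the label $(L,x,f(x))$, and let $n_\lambda$ be the number of charges to $\lambda$. Then $\sum_\lambda n_\lambda\ge kq^2/4$, and $n_\lambda\le N_\lambda$ by (P2).

A charged label determines $x$. Since $x$ is separating, the label also determines $f$. Since the sets $H_t\setminus H_{t-1}$ are disjoint, it determines $t$ as well. Only $y$ remains free, so $n_\lambda\le q$. It follows that $N_\lambda^{1/p}\ge n_\lambda q^{-1/p'}$. All charged labels have weight $1/q$, and therefore
$$\Phi_k\ \ge\ \frac1q\cdot q^{-1/p'}\cdot\frac{kq^2}4\ =\ R.$$
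This is the desired contradiction. ◀

To define the loads, we choose a random set of *active* labels. Let $Z_e=1$ if edge $e$ has an active label, and $Z_e=0$ otherwise. Set $X_{i,e}=Z_e$ for all requests $i$. The distribution of the active set will not depend on the secret, so it can be announced in advance together with $G$.

▶ **Theorem 6.** *Fix $p\in(1,\infty]$ and let $k$ be sufficiently large. There is a network with at most $k^{37p'}$ edges, and a known distribution of correlated loads $X_{i,e}=Z_e\in\{0,1\}$, with the following property. For every randomized non-adaptive algorithm, there are $k$ requests with a common destination on which its expected $\ell_p$-norm in random order is at least*
$$\frac{k^{1-1/p}}{40}\,OPT>0.$$
*In particular, the competitive ratio for congestion on networks with at most $m$ edges is $\Omega(m^{1/37})$. Conversely, the ratio $k^{1-1/p}$ is achievable on every instance with $k$ requests.*

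**Proof.** Activate exactly one label, choosing $\lambda$ with probability $w_\lambda/(2q)$. The paths are edge-disjoint, so when $\lambda$ is active the load vector has $N_\lambda$ ones and is zero elsewhere. The expected $\ell_p$-norm of a routing is therefore $\Phi/(2q)$, which is positive.

By Lemma 3, every secret has $2q\cdot OPT\le8(kq)^{1/p}$. By Lemma 5 and averaging, there is a fixed secret for which the algorithm has $\mathbb E[\Phi]\ge\frac9{40}kq^{1/p}$. The ratio of these two bounds is $\frac9{320}k^{1-1/p}\ge k^{1-1/p}/40$. The size bound is (4). For congestion, take $p=\infty$ and $k=\lfloor m^{1/37}\rfloor$.

For the converse, give each request a path $P$ that minimizes $\mathbb E\|\boldsymbol\ell(i,P)\|_p$. Let $\boldsymbol v_i$ be the load vector of request $i$ in an optimal routing. The cost of the algorithm is at most
$$\mathbb E\sum_i\|\boldsymbol v_i\|_p\ \le\ k^{1-1/p}\,\mathbb E\Big(\sum_i\|\boldsymbol v_i\|_p^p\Big)^{1/p}\ \le\ k^{1-1/p}\,\mathbb E\Big\|\sum_i\boldsymbol v_i\Big\|_p.$$
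Here we used the triangle inequality, Hölder's inequality and the non-negativity of the loads. For $p=\infty$, the middle expression is $k\,\mathbb E\max_i\|\boldsymbol v_i\|_\infty$. ◀

With a different distribution on the labels, the same network gives lower bounds on the absolute congestion.

▶ **Theorem 7.** *Let $m$ be sufficiently large, let $m^{-1/40}\le\varepsilon\le1$, and put $\zeta=1+\varepsilon^{-1}\ln m$. For every randomized non-adaptive algorithm, there is an instance with at most $m$ edges, correlated loads in $\{0,1\}$ and $OPT\le\varepsilon$, on which its expected congestion in random order is at least*

1. *$3/4$, for SVCR;*
2. *$\ln m/(102\ln\zeta)$, for SVCR with edge restrictions.*

**Proof.** Take $p=\infty$ and set
$$k=\lfloor\zeta\rfloor,\qquad h=\left\lfloor\frac{\ln m}{38\ln\zeta}\right\rfloor.$$
For large $m$ we have $\zeta\le m^{1/38}$, so $h\ge1$. Also $k\ge\varepsilon^{-1}\ln m\ge16h/\varepsilon$. In particular, $k$ is large enough for the construction. The edge set $E$ of $G$ has size $M\le k^{37}\le m$.

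*Part 1.* Activate each label $\lambda$ independently with probability $1-\exp(-\varepsilon w_\lambda/(2h))$. A routing has congestion 1 if it uses an active label, and congestion 0 otherwise. Since $p=\infty$, its label cost $\Phi$ is the total weight of the labels that it uses. Its expected congestion is thus
$$1-\exp\big(-\varepsilon\Phi/(2h)\big).$$
By Lemma 3, every secret has $OPT\le\varepsilon/h$. On the other hand, $\Phi\ge R=k/4$ implies $\varepsilon\Phi/(2h)\ge2$. By Lemma 5, for a uniformly random secret the algorithm uses an active label with probability at least
$$\tfrac9{10}(1-e^{-2})>\tfrac34.\tag{5}$$
Averaging gives a fixed secret with the same bound.

*Part 2.* Take $h$ copies $G_1,\dots,G_h$ of this instance, with independent secrets and independent edge states $Z^1,\dots,Z^h$. The requests of $G_j$ form *group $j$*.

For each tuple $(e_1,\dots,e_h)\in E^h$, create a *shared edge* on two new vertices. In $G_j$, replace each edge $e$ by a path that runs through all shared edges with $e_j=e$, joined by new *connector* edges. Group $j$ may use only its own connectors and the shared edges. Each of its requests has load 0 on the connectors, and load $Z^j_{e_j}$ on the shared edge $(e_1,\dots,e_h)$. The number of edges is
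$$M^h+h(M^h+M)\le3hM^h\le k^{38h}\le m.$$

Each shared edge lies on exactly one replacement path of $G_j$. Hence the subgraph available to group $j$ is a subdivision of $G$, and its routings correspond to those in Part 1. By the triangle inequality, $OPT\le h\cdot\varepsilon/h=\varepsilon$ for all secrets.

Let $J$ be the set of groups $j$ whose routing, viewed in $G$, uses some edge $e_j$ with $Z^j_{e_j}=1$. Extend $(e_j)_{j\in J}$ arbitrarily to a tuple in $E^h$. Every group in $J$ traverses the corresponding shared edge and puts load 1 on it. The congestion is therefore at least $|J|$.

Restricted to group $j$, the algorithm is a randomized online algorithm for $G$: the other secrets and the interleaving of the groups serve as additional coins. So (5) gives $\mathbb P[j\in J]\ge3/4$, and
$$\mathbb E|J|\ \ge\ \frac{3h}4\ \ge\ \frac34\cdot\frac{\ln m}{76\ln\zeta}\ \ge\ \frac{\ln m}{102\ln\zeta}.$$
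Averaging again fixes the secrets. ◀

## 4 A Simple Matching Algorithm for Correlated Loads

We now show that greedy routing attains the bounds claimed in Section 1.1. The analysis follows the restart argument of [8, 14, 11], with the odd/even split of [16]. We add an expectation over the loads inside the greedy rule, and a scale that depends on their realization. We make no claim about running time.

There are two further reasons to give the proof in full. The greedy rule in [16] is written in terms of the random load vectors themselves, whereas we need a non-adaptive rule. Also, the proof of Lemma 4 in [16] bounds the change in the gradient of $\psi_{\kappa',p}$ by a factor $e^\kappa$, while Lemma 1 of that paper gives $e^{\kappa'}$. The argument below does not use that step, and it confirms the competitive ratio stated there.

**Algorithm.** The parameters are $\eta>0$ and an initial scale $S_0\in\{0,1\}$. The requests in odd positions and those in even positions form two streams, which are handled separately. Let $Y_i=\max_eX_{i,e}$ and $Y=\max_iY_i$.

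Each stream maintains a scale $S$, initially $S_0$, and a vector $\boldsymbol u$, initially $\boldsymbol0$. Both are random variables: they are stored as functions of the loads and are never observed. We set $\psi_0(\boldsymbol0)=0$. A stream handles request $i$ as follows.

1. Choose an allowed path $P$ that minimizes
$$\mathbb E_X\Big[\mathbf 1\{Y_i\le S\}\big(\psi_S(\boldsymbol u+\boldsymbol\ell(i,P))-\psi_S(\boldsymbol u)\big)\Big],$$
breaking ties by a fixed rule. The integrand is 0 when $Y_i>S$.
2. On the event $Y_i\le S$, add $\boldsymbol\ell(i,P)$ to $\boldsymbol u$. On the complementary event, call the request *exceptional*, leave $\boldsymbol u$ unchanged, and set $S=2Y_i$.

▶ **Theorem 8.** *Consider any joint distribution of loads in $[0,1]$, with or without edge restrictions. In random order, the expected congestion of the algorithm is at most*
$$\frac{2(e^\eta-1)}\eta\,OPT+\begin{cases}2\ln m/\eta&\text{if }S_0=1,\\[2pt] 4\,(1+\ln m/\eta)\,\mathbb E[Y]&\text{if }S_0=0.\end{cases}$$

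**Proof.** Let $\boldsymbol v_i$ be the load vector of request $i$ in an optimal routing. Fix one stream and condition only on its first $j-1$ requests. Then $S$, $\boldsymbol u$ and $\boldsymbol g=\nabla\psi_S(\boldsymbol u)$ are fixed functions of the loads. When $S=0$ the integrand in Step 1 vanishes, and we let $\boldsymbol g$ be the uniform probability vector.

The next request of the stream is uniform among the other $k-j+1$ requests, independently of the loads. Compare its greedy path with its optimal path and apply (1). The expected value of the minimum in Step 1 is at most
$$\frac{e^\eta-1}\eta\cdot\frac1{k-j+1}\,\mathbb E_X\Big\langle\boldsymbol g,\sum_{i=1}^k\boldsymbol v_i\Big\rangle\ \le\ \frac{e^\eta-1}\eta\cdot\frac{OPT}{k-j+1}.$$
The inequality holds because $\boldsymbol g$ is a probability vector in every realization. A stream has at most $\lceil k/2\rceil$ requests, and $\sum_{j\le\lceil k/2\rceil}1/(k-j+1)\le1$. In expectation, the updates of $\boldsymbol u$ therefore increase $\psi_S(\boldsymbol u)$ by at most $\frac{e^\eta-1}\eta OPT$ in total.

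If $S_0=1$, no request is exceptional. The potential starts at $\ln m/\eta$, and its final value bounds the congestion of the stream.

If $S_0=0$, the potential starts at 0 and the final scale is at most $2Y$. The changes of scale increase the potential by at most $2Y\ln m/\eta$ in total. This follows from (2), except for the first change, where $\boldsymbol u=\boldsymbol0$ and the formula for $\psi_S(\boldsymbol0)$ applies. The values $Y_i$ of successive exceptional requests more than double. These requests therefore add at most $2Y$ to the load of any edge.

Adding the bounds for the two streams proves the theorem. ◀

▶ **Corollary 9.** *For arbitrarily correlated loads in $[0,1]$, with or without edge restrictions, the following guarantees are attainable non-adaptively in random order.*

1. *Given a bound $\varepsilon\ge OPT$ with $\varepsilon>0$, the expected congestion is at most $4\ln m/\ln(1+\varepsilon^{-1}\ln m)$.*
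2. *If $OPT\ge1$, the competitive ratio is $O(\log m/\log\log m)$.*
3. *If $X_{i,e}=X_i$ for all $i$ and $e$, the competitive ratio is $O(\log m/\log\log m)$, with no condition on $OPT$.*

**Proof.** For the first claim, take $S_0=1$ and $\eta=\ln(1+\varepsilon^{-1}\ln m)$. For the second, take $S_0=1$ and $\eta=\ln(1+\ln m)$. For the third, take the same $\eta$ and $S_0=0$. Every path contains an edge, so every routing has congestion at least $Y$. Hence $\mathbb E[Y]\le OPT$. ◀

The first claim matches Part 2 of Theorem 7 up to an absolute constant. For $\varepsilon=m^{-\gamma}$ with $0<\gamma\le1/40$, it gives expected congestion at most $4/\gamma$. This matches Part 1 up to a factor depending only on $\gamma$.

## 5 Conclusion

With correlated loads, the condition $OPT\ge1$ separates a sublogarithmic competitive ratio from a polynomial one. Without it, no algorithm improves by more than a constant factor on the worst-case ratio, as a function of $k$, of routing every request on its own. With edge restrictions, greedy routing gives the best possible guarantee up to a constant factor, for every bound on the optimum between $m^{-1/40}$ and 1.

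Two questions remain. We have not optimized the exponent $1/37$, and the right polynomial dependence on $m$ is open. It is also open whether the edge restrictions in Part 2 of Theorem 7 can be removed.

## References

1. James Aspnes, Yossi Azar, Amos Fiat, Serge Plotkin, and Orli Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3):486–504, 1997.
2. Baruch Awerbuch, Yossi Azar, Edward F. Grove, Ming-Yang Kao, P. Krishnan, and Jeffrey Scott Vitter. Load balancing in the $L_p$ norm. In *Proc. 36th FOCS*, pages 383–391, 1995.
3. Ohad Ayvazo and Ilan Reuven Cohen. Tight bounds for online load balancing in random order and under unknown i.i.d. arrivals. *arXiv:2612.50517*.
4. Julia Chuzhoy, Venkatesan Guruswami, Sanjeev Khanna, and Kunal Talwar. Hardness of routing with congestion in directed graphs. In *Proc. 39th STOC*, pages 165–178, 2007.
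5. Irit Dinur, Prahladh Harsha, and Guy Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *Proc. 47th STOC*, 2015. *arXiv:1505.06362*.
6. Franziska Eberle, Anupam Gupta, Nicole Megow, Benjamin Moseley, and Rudy Zhou. Configuration balancing for stochastic requests. In *Proc. 24th IPCO*, 2023.
7. Anupam Gupta, Amit Kumar, Viswanath Nagarajan, and Xiangkun Shen. Stochastic load balancing on unrelated machines. In *Proc. 29th SODA*, pages 1274–1285, 2018.
8. Anupam Gupta and Marco Molinaro. How the experts algorithm can help solve LPs online. *Mathematics of Operations Research*, 41(4):1404–1431, 2016.
9. Refael Hassin, Jérôme Monnot, and Danny Segev. Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization*, 14(4):437–453, 2007.
10. Gary Hoppenworth, Yaowei Long, Sepideh Mahabadi, and Jakub Tarnawski. Hardness of online directed Steiner network. *arXiv:2609.22605*, 2026.
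11. Sungjin Im, Ravi Kumar, Shi Li, Aditya Petety, and Manish Purohit. Online load and graph balancing for random order inputs. In *Proc. 36th SPAA*, 2024. *arXiv:2405.07949*.
12. Richard M. Karp and Michael O. Rabin. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 31(2):249–260, 1987.
13. Jon Kleinberg, Yuval Rabani, and Éva Tardos. Allocating bandwidth for bursty connections. *SIAM Journal on Computing*, 30(1):191–217, 2000.
14. Marco Molinaro. Online and random-order load balancing simultaneously. In *Proc. 28th SODA*, pages 1638–1650, 2017.
15. Prabhakar Raghavan and Clark D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4):365–374, 1987.
16. Nguyễn Kim Thắng. A competitive algorithm for random-order stochastic virtual circuit routing. In *Proc. 30th ISAAC*, LIPIcs, 2019.
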